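# Bandit Convex Optimization with Composite and Anonymous Feedback under Non-oblivious Delays

Claude

*Autonomous unpublished manuscript*

## Abstract

We study bandit convex optimization in dimension $N$ when each loss arrives in pieces over $d$ time slots, an adversary schedules the pieces online, and the player sees only their sums. We give an algorithm with regret $\tilde O(N^{4/3}d^{1/3}T^{2/3})$. The previous bound was $\tilde O(N^{19/3}d\,T^{2/3})$. When the total losses are fixed in advance, we prove a lower bound of $\tilde\Omega(N^{7/6}d^{1/3}T^{2/3})$ for long horizons. Hence non-oblivious delays are polynomially harder than switching costs. When the total losses may also react to the player, even with a lag as long as $T/N$, our upper bound is optimal in $N$, $d$ and $T$ up to logarithms. For linear losses we determine the optimal rate in both cases: it is $\tilde\Theta(N^{5/6}d^{1/3}T^{2/3})$.

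## 1 Introduction

In bandit convex optimization (BCO), a player repeatedly picks a point of a convex set in $\mathbb R^N$ and observes only the loss of that point. Examples are dividing an advertising budget among $N$ channels and choosing the doses of $N$ drugs. In both examples, the effect of a decision unfolds over several days, and each day's measurement mixes the effects of several decisions. Such feedback is called *composite and anonymous*.

Wang, Wang, and Huang (2021) introduced *non-oblivious delays* into this model. The total loss of each action is pre-determined, but an adversary who watches the player decides when its pieces arrive. For finitely many arms they obtained regret of order $T^{2/3}$, and they explained this rate by an analogy with switching costs. They left two problems open: a matching lower bound, and tight regret bounds for BCO. Wan, Sun, and Zhang (2022) solved the first. For the second they stated the bound $\tilde O(N^{19/3}d\,T^{2/3})$, where $d$ is the length of the interval over which a loss can spread.

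The usual method holds one action for a round of $B$ slots, which reveals its average loss up to an error $d/B$. With finitely many arms, this error is simply added to the regret. A BCO algorithm must infer the losses of points that it never plays, so the error is amplified. We show that the adversary can exploit this amplification and the statistical difficulty of BCO at the same time.

We also allow the total losses to react to the player after a lag of $L$ slots. The case $L=T$ is the model of Wang, Wang, and Huang. Our contributions are as follows.

1. We give an algorithm with regret $\tilde O(N^{4/3}d^{1/3}T^{2/3}+NdT/L)$ for bounded convex losses on any convex body. For pre-determined losses it achieves $\tilde O(N^{4/3}d\,T^{2/3})$ with no knowledge of $d$.

2. We prove that this bound is tight in all four parameters when $dN^{3/2}\le L\le T/N$ and $T\ge dN^{11/2}$. For pre-determined losses and $T\ge dN^5$, we prove the lower bound $\tilde\Omega(N^{7/6}d^{1/3}T^{2/3})$. This case is therefore settled in $T$ and $d$, but **a factor $N^{1/6}$ remains open**.

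3. For linear losses we determine the minimax regret for every lag, up to logarithms.

The table lists the exponent $a$ in the long-horizon regret $N^a d^{1/3}T^{2/3}$.

| Losses | Switching cost $d$ | Non-oblivious delays, $L=T$ | Non-oblivious delays, $(d^2T/N)^{1/3}\le L\le T/N$ |
|---|---|---|---|
| Linear | at most $2/3$ | $5/6$ | $5/6$ |
| Convex | at most $1$ | between $7/6$ and $4/3$ | $4/3$ |

### 1.1 Related Works

Anonymous feedback was introduced for stochastic bandits by Pike-Burke et al. (2018). Cesa-Bianchi, Gentile, and Mansour (2018) treated adversarial losses, including convex ones, when the pieces are also fixed in advance.

For non-oblivious delays, Wan, Sun, and Zhang (2022) proved a $\tilde\Omega(T^{2/3})$ lower bound. From them we take the idea of masking differences between actions with loss that has not yet arrived. They also showed that losses which react immediately force linear pseudo-regret, so some lag is necessary. Their BCO bound passes round averages to a standard algorithm and charges $O(dT/B)$ for the error. These averages need not be convex in the action, and our lower bounds show that this charge must grow with the dimension.

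For adversarial BCO with exact feedback, Bubeck, Lee, and Eldan (2017) obtained $\tilde O(N^{9.5}\sqrt T)$. Lattimore (2020) reduced the exponent to $5/2$, and Bakhtiari et al. (2026) reduced it to $3/2$. We claim no novelty for that last rate. We need it together with tolerance to adversarial errors, and we prove such a guarantee from scratch. Our estimator is the kernel of Bubeck, Lee, and Eldan, in the Gaussian form developed by Lattimore and György (2023) and Fokkema et al. (2024). The comparison of Gaussian-averaged Hessians also comes from that line of work. We combine these ideas with the outlier removal of Dunagan and Vempala (2004).

Amplification of errors by a factor $N$ is known for offline optimization of one approximately convex function (Belloni et al. 2015; Risteski and Li 2016). A round function that is lowered at a hidden point appears in the lower bounds of Risteski and Li and of Bakhtiari, Lattimore, and Szepesvári (2025). We chain many such functions around a moving center. In one of our instances, the center follows a discrete version of the stochastic localization of Eldan (2013). Rajaraman and Han (2026) separate convex from linear bandits without delays. Our linear upper bound is a direct application of Liu et al. (2024).

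## 2 BCO with Non-oblivious Delays

Section 2.1 defines the model. Section 2.2 presents the algorithm, its regret bound and a proof sketch. Complete proofs are in the appendix.

### 2.1 Model Setting

Let $\mathcal K\subset\mathbb R^N$ be a convex body, and let $N,d,L\le T$ be positive integers. In slot $t$ the adversary chooses a convex loss $f_t:\mathcal K\to[0,1]$ and non-negative pieces $f_{t,1},\dots,f_{t,d}$ with sum $f_t$. Simultaneously, the player chooses $x_t\in\mathcal K$. The piece $f_{t,i}(x_t)$ arrives in slot $t+i$. Before choosing $x_{t+1}$, the player observes only
$$Z(t+1)=\sum_{i=1}^{\min\{d,t\}}f_{t+1-i,\,i}(x_{t+1-i}).$$

The pieces may depend on $x_1,\dots,x_{t-1}$. The total $f_t$ may depend only on $x_1,\dots,x_{t-L}$, so it is pre-determined when $L=T$. The adversary is a deterministic strategy, and the player may randomize. The regret is
$$Reg(T)=\sup_{x\in\mathcal K}\mathbb E\sum_{t=1}^T\big(f_t(x_t)-f_t(x)\big).$$

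We write $R_{\rm cvx}$ for the minimax regret on the worst convex body. We write $R_{\rm lin}$ for the same quantity when every $f_t$ is affine. The notation $\tilde O,\tilde\Omega,\tilde\Theta$ hides absolute constants and powers of $\log T$.

### 2.2 Layered Exponential Weights Algorithm

By John's theorem, we may assume that $\mathcal K$ contains the unit ball and lies in the ball of radius $N$, both centered at $0$. Let
$$Q=100NT,\qquad \ell=\ln Q,\qquad \mathcal K_i=(1-i/Q)\mathcal K\quad(i=1,2).$$
Fix a $Q^{-2}$-net $\mathcal X\subset\mathcal K_2$ of $\mathcal K_2$ with $|\mathcal X|\le Q^{3N}$.

The algorithm runs exponential weights on $\mathcal X$. One Gaussian sample can estimate the losses of many points, provided that none of them is an outlier. We therefore split the weights into layers without outliers.

**Lemma 1.** *Let $A=30N\ell$. For every distribution $p$ on $\mathcal X$, there are a set $S$ with $p(S)\ge1/2$ and a number $\nu\in[Q^{-12},2Q^{-12}]$ with the following property. If $m$ is the mean of $q=p(\cdot\mid S)$ and $\Sigma=\mathrm{Cov}(q)+\nu I$, then*
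$$(x-m)^\top\Sigma^{-1}(x-m)\le A\qquad\text{for all }x\in S.$$

For a round size $B$ and a large absolute constant $C_0$, set
$$K=\lfloor T/B\rfloor,\qquad \lambda=\frac1{C_0N\ell^2},\qquad s^2=\frac\lambda{16},$$
$$J=\lceil2\ell\rceil,\qquad \eta=\lambda\sqrt{N/K},\qquad \gamma=\min\{1/2,\ J\sqrt{N/K}\}.$$

**Algorithm 1: Layered Exponential Weights (LEW).** Start with the uniform distribution $p_1$ on $\mathcal X$. In each round $k=1,\dots,K$:

1. Apply Lemma 1 to $p_k$, then to $p_k$ conditioned on the remaining points, and so on. Stop after $J$ applications or when no point remains. Denote the resulting layers by $(S_j,m_j,\Sigma_j)$.
2. Draw layer $j$ with probability $P_j=(1-\gamma)p_k(S_j)+r$, where $r$ is the constant that makes these probabilities sum to one.
3. Draw $X\sim\mathcal N(m_j,s^2\Sigma_j)$. If $X\in\mathcal K_1$, play $X$ for $B$ slots and set $y=\min\{1,\frac1B\sum_tZ(t+1)\}$, summing over these slots. Otherwise play $0$ for $B$ slots and set $y=0$.
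4. For $x\in S_j$, let $R_x$ be the ratio at $X$ of the density of $\mathcal N\big((1-\lambda)m_j+\lambda x,\ (1-\lambda)^2s^2\Sigma_j\big)$ to that of $\mathcal N(m_j,s^2\Sigma_j)$. Set
$$\hat f_k(x)=\frac{y}{P_j}\Big(1+\frac{R_x-1}{\lambda}\Big).$$
For $x\notin S_j$, set $\hat f_k(x)=0$.
5. Update $p_{k+1}(x)\propto p_k(x)e^{-\eta\hat f_k(x)}$.

Play arbitrarily in the remaining slots.

**Theorem 1.** *For every $B\le L$, Algorithm 1 satisfies*
$$Reg(T)=O\big(N^{3/2}\ell^3\sqrt{BT}+N\ell^2\,dT/B\big).$$
*In particular, $B=\min\{L,\lceil(d^2T/N)^{1/3}\rceil\}$ gives*
$$R_{\rm cvx}=\tilde O\big(N^{4/3}d^{1/3}T^{2/3}+NdT/L\big).$$

**Remark 1.** The algorithm uses $d$ only through $B$. For $L=T$, the choice $B=\lceil(T/N)^{1/3}\rceil$ gives $\tilde O(N^{4/3}d\,T^{2/3})$ for all $d$ at once. The running time is exponential in $N$, since our concern here is the minimax regret.

*Proof Sketch of Theorem 1.* Up to the feedback error, the mean of $\hat f_k(x)$ is
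$$\mathbb Ef(X)+\lambda^{-1}\big(\mathbb Ef((1-\lambda)X+\lambda x)-\mathbb Ef(X)\big).$$
By convexity, this is at most $f(x)$. Its average over a layer is essentially at least $\mathbb Ef(X)$, because adding $\lambda x$ spreads the Gaussian more than the factor $1-\lambda$ contracts it. The regret on the estimates therefore bounds the true regret. The estimates have weighted second moment $O(J/\lambda^2)$, and they amplify the feedback error $d/B$ by $O(1/\lambda)=\tilde O(N)$. ∎

## 3 Lower Bounds

### 3.1 Convex Losses

**Theorem 2.** *Let $d\ge2$, let $T$ exceed an absolute constant, and put $\Gamma=\max\{\sqrt N,\ \min\{N,T/L\}\}$. Then*
$$R_{\rm cvx}=\tilde\Omega\Big(\min\Big\{\frac T{\sqrt N},\ \ N\,\Gamma^{1/3}d^{1/3}T^{2/3}+\frac{NdT}{L}\Big\}\Big).$$
*The bound holds on a Euclidean ball, even if every piece $f_{t,i}$ is required to be convex.*

Since $\Gamma=N$ for $L\le T/N$ and $\Gamma=\sqrt N$ for $L=T$, Theorems 1 and 2 give the following.

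**Corollary 1.** *Let $d\ge2$. If $T\ge dN^{11/2}$ and $dN^{3/2}\le L\le T/N$, then*
$$R_{\rm cvx}=\tilde\Theta\big(N^{4/3}d^{1/3}T^{2/3}+NdT/L\big).$$
*If $T\ge dN^5$ and $L=T$, then*
$$\tilde\Omega(N^{7/6}d^{1/3}T^{2/3})\le R_{\rm cvx}\le\tilde O(N^{4/3}d^{1/3}T^{2/3}).$$

**Remark 2.** With exact feedback and a cost $d$ per switch, rounds of size $B$ give regret $\tilde O(N^{3/2}\sqrt{BT})+dT/B$. For the best $B$ and long horizons, this is $\tilde O(Nd^{1/3}T^{2/3})$. Non-oblivious delays are thus harder by a factor $\tilde\Omega(N^{1/6})$, already for $d=2$ and pre-determined losses.

*Proof Sketch of Theorem 2.* The loss is a round bowl of scale $\epsilon$, slightly displaced by a hidden vector $g$ and lowered at a distant hidden point $\theta$. The player cannot see the lowered region while its estimate of $\theta$ stays near the center of the bowl. During that time it loses $\Omega(\epsilon)$ per slot.

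Suppose that $g$ has standard deviation $v$ in each direction. The informative part of each loss then has size about $\epsilon v$. The adversary can withhold this part for about $d/(\epsilon v)$ slots and then release it under noise, so that the whole block yields one noisy number. The center moves from phase to phase so as to stay near the player's estimate.

If the losses may react, the center can follow that estimate directly, and $v\approx1/N$ is possible. If they are pre-determined, we add fresh noise to $g$ in each phase and reveal $g$ when the phase ends. This makes the player's own measurements redundant, and it raises $v$ to about $1/\sqrt N$. In either case there are about $N$ phases of $N^2/\epsilon^2$ blocks. Solving $T\approx dN^3/(v\epsilon^3)$ for $\epsilon$ gives the exponents $4/3$ and $7/6$. ∎

### 3.2 Linear Losses

For linear losses the same delay adversary works without the bowl, and there is no gap.

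**Theorem 3.** *For $d\ge2$, every lag $L$, and $T$ above an absolute constant,*
$$R_{\rm lin}=\tilde\Theta\big(\min\{T,\ N^{5/6}d^{1/3}T^{2/3}+\sqrt N\,dT/L\}\big).$$

## 4 Conclusion

We have determined the long-horizon regret under non-oblivious anonymous delays for linear losses with any lag, and for convex losses with lag between $dN^{3/2}$ and $T/N$. For pre-determined convex losses, the rate in $d$ and $T$ is $d^{1/3}T^{2/3}$, and the exponent of $N$ lies in $[7/6,4/3]$.

Closing this interval is the main open problem. By Theorem 2, an algorithm that improves on $4/3$ must lose its advantage against an adversary who revises the losses only about $N$ times. It also remains open to attain Theorem 1 in polynomial time.

# Appendix

Each section first proves its theorem and then proves the lemmas that it uses.

## A Proof of Theorem 1

If $J\sqrt{N/K}>1/2$, then $K\le2J\sqrt{NK}$, and the bound follows from $Reg(T)\le T$. So assume $\gamma=J\sqrt{N/K}$.

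Fix a round $k$ and condition on the past. Let $f=\bar f_k$ be the average of the $B$ losses in this round. Since $B\le L$, this function is determined before the round starts. The loss that has been incurred but not yet observed always lies in $[0,d]$. Hence, with $\delta=d/B$,
$$|y-f(X)|\le\delta\qquad\text{whenever }X\in\mathcal K_1.\tag{1}$$

Every point of $\mathcal K_1$ is the center of a ball of radius $1/Q$ inside $\mathcal K$. The subgradients of $f$ on $\mathcal K_1$ therefore have norm at most $Q$. For the analysis only, define the Moreau envelope
$$F(w)=\inf_{x\in\mathcal K}\big\{f(x)+\tfrac12Q^6\|x-w\|^2\big\},\qquad w\in\mathbb R^N.$$
It is convex, its gradient is $Q^6$-Lipschitz, and
$$0\le F(w)\le1+\tfrac12Q^6\|w\|^2\ \text{ on }\mathbb R^N,\qquad f-Q^{-4}\le F\le f\ \text{ on }\mathcal K_1.\tag{2}$$

**Lemma 2.** *Let $(S,q,m,\Sigma)$ be as in Lemma 1. Let $X\sim\mathcal N(m,s^2\Sigma)$ and $X_x=(1-\lambda)X+\lambda x$. If $C_0$ is large enough, then:*

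*(a) $\Pr[X\notin\mathcal K_1]\le Q^{-100}$.*

*(b) $\mathbb ER_x^2\le2$ for all $x\in S$.*

*(c) $\sum_xq(x)\,\mathbb EF(X_x)\ge\mathbb EF(X)-Q^{-4}$.*

Write $\mathbb E_j$ for the expectation given that layer $j$ is drawn, and let $\omega_x=1+(R_x-1)/\lambda$ for $x\in S_j$. Since $\mathbb E_jR_x=1$, part (b) gives $\mathbb E_j\omega_x^2\le4/\lambda^2$.

By (2), the $L^4$ norm of $F(X)$ is at most $Q^9$. Together with (1), (2) and part (a), this shows that $y-F(X)$ has $L^2$ norm at most $\delta'=\delta+2Q^{-4}$. By Cauchy–Schwarz,
$$\big|\mathbb E_j[y\,\omega_x]-\mathbb E_j[F(X)\omega_x]\big|\le2\delta'/\lambda.\tag{3}$$
Since $R_x$ is the density ratio of $X_x$ to $X$,
$$\mathbb E_j[F(X)\omega_x]=\mathbb E_jF(X)+\frac{\mathbb E_jF(X_x)-\mathbb E_jF(X)}{\lambda}.\tag{4}$$

**The comparator.** By convexity, (4) is at most $F(x)\le f(x)$. Points outside all layers receive the estimate $0\le f(x)$. Thus
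$$\mathbb E\hat f_k(x)\le f(x)+2\delta'/\lambda\qquad\text{for all }x\in\mathcal X.\tag{5}$$

**The player.** Let $a_j\in[0,1]$ be the player's expected average loss given layer $j$. By (2) and part (a), $a_j\le\mathbb E_jF(X)+2Q^{-4}$. The layers miss a mass of at most $2^{-J}\le1/Q$, so
$$\sum_jP_ja_j\le\sum_jp_k(S_j)a_j+\gamma+1/Q.$$
Averaging (3) and (4) over each layer and using part (c), we obtain
$$\sum_jP_ja_j\le\mathbb E\langle p_k,\hat f_k\rangle+\frac{2\delta'+3Q^{-4}}\lambda+\gamma+\frac1Q.\tag{6}$$

**Exponential weights.** We have $P_j\ge\gamma/J$ and $\omega_x\ge-1/\lambda$, so $\eta\hat f_k\ge-1$. The inequality $e^{-u}\le1-u+u^2$ for $u\ge-1$ then gives the standard bound
$$\sum_k\big(\langle p_k,\hat f_k\rangle-\hat f_k(x)\big)\le\frac{3N\ell}\eta+\eta\sum_k\langle p_k,\hat f_k^2\rangle.$$
Since $P_j\ge p_k(S_j)/2$,
$$\mathbb E\langle p_k,\hat f_k^2\rangle\le\sum_j\frac{p_k(S_j)}{P_j}\cdot\frac4{\lambda^2}\le\frac{8J}{\lambda^2}.$$

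For $x\in\mathcal K$, the net point nearest to $(1-2/Q)x$ has loss at most $\bar f_k(x)+3/Q$ in every round. Combining this with (5) and (6), the regret on $\bar f_1,\dots,\bar f_K$ is at most
$$\frac{3N\ell}\eta+\frac{8\eta JK}{\lambda^2}+\gamma K+\frac{4\delta K}\lambda+O(1)=O\big(N^{3/2}\ell^3\sqrt K+N\ell^2\delta K\big).$$
Multiply by $B$, and add at most $B\le\sqrt{BT}$ for the remaining slots. This proves the theorem. ∎

### A.1 Proof of Lemma 1

For a non-empty subset $S$ of the support of $p$, let $m_S$ be the mean of $p(\cdot\mid S)$, and let
$$C_S=Q^{-12}I+\sum_{x\in S}p(x)(x-m_S)(x-m_S)^\top.$$
Start with the whole support. While some $x\in S$ has $(x-m_S)^\top C_S^{-1}(x-m_S)>A$, remove it. The last point is never removed.

Recentering can only decrease the scatter matrix, so
$$C_{S\setminus\{x\}}\preceq C_S-p(x)(x-m_S)(x-m_S)^\top.$$
The matrix determinant lemma gives $\det C_{S\setminus\{x\}}\le e^{-Ap(x)}\det C_S$.

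Throughout the process, $Q^{-12}I\preceq C_S\preceq(N^2+Q^{-12})I$. Hence $\ln\det C_S$ decreases by at most $15N\ell$ in total, and the removed mass is at most $15N\ell/A=1/2$. For the final $S$, take $\nu=Q^{-12}/p(S)$. Then $\Sigma=C_S/p(S)\succeq C_S$, and the claim follows. ∎

### A.2 Proof of Lemma 2

Write $X=m+s\Sigma^{1/2}G$ with $G\sim\mathcal N(0,I)$. Put $s_0=(1-\lambda)s$ and $u_x=\Sigma^{-1/2}(x-m)$. Then $X_x=m+\Sigma^{1/2}(s_0G+\lambda u_x)$, and
$$\|u_x\|^2\le A,\qquad\sum_xq(x)u_x=0,\qquad\sum_xq(x)u_xu_x^\top=I-\nu\Sigma^{-1}.\tag{7}$$
Both $s^2A$ and $\lambda^2A/s_0^2$ are $O(1/(C_0\ell))$. A centered Gaussian variable with such a variance exceeds $1/2$ in absolute value with probability $Q^{-\Omega(C_0)}$.

**(a)** Let $t_x=s\langle u_x,G\rangle$, and let $\tilde t_x$ be $t_x$ clipped to $[-1/2,1/2]$. The weights
$$q(x)\Big(1+\tilde t_x-\sum_{x'}q(x')\tilde t_{x'}\Big)$$
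are non-negative and sum to one. Their barycenter $\tilde X=m+\sum_xq(x)\tilde t_x(x-m)$ therefore lies in $\mathcal K_2$. By (7),
$$\sum_xq(x)t_x(x-m)=X-m-\nu s\Sigma^{-1/2}G.$$
It follows that
$$\|X-\tilde X\|\le s\sqrt\nu\,\|G\|+2N\sum_xq(x)|t_x-\tilde t_x|.$$
The first term exceeds $1/(2Q)$ with probability less than $Q^{-101}$. The second has expectation at most $Q^{-102}$ for large $C_0$. By Markov's inequality, $\|X-\tilde X\|\le1/Q$ with probability at least $1-Q^{-100}$. In that case $X\in\mathcal K_1$.

**(b)** The density of $\mathcal N(\lambda u_x,s_0^2I)$ is at most $(1-\lambda)^{-N}$ times that of $\mathcal N(\lambda u_x,s^2I)$. Hence
$$\mathbb ER_x^2\le(1-\lambda)^{-2N}e^{\lambda^2A/s^2}\le2.$$

**(c)** Let $H(w)$ be the Hessian of $w\mapsto F(m+\Sigma^{1/2}w)$. It exists almost everywhere and satisfies $0\preceq H\preceq Q^6\Sigma\preceq Q^9I$. Put $\bar H=\mathbb EH(s_0G)$ and $F_0=\mathbb EF(m+s_0\Sigma^{1/2}G)$.

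We first apply Taylor's formula. Its linear terms cancel by (7), so
$$\sum_xq(x)\mathbb EF(X_x)-F_0=\lambda^2\sum_xq(x)\int_0^1(1-t)\,u_x^\top\mathbb E[H(s_0G+t\lambda u_x)]\,u_x\,dt.$$
The density ratio of $s_0G+t\lambda u_x$ to $s_0G$, evaluated at $s_0G$, is
$$\exp\big(t\lambda\langle u_x,G\rangle/s_0-t^2\lambda^2\|u_x\|^2/(2s_0^2)\big).$$
It is at least $1/e$ outside an event of probability $Q^{-100}$. Since $H\succeq0$, the quadratic form in the integral is at least $u_x^\top\bar Hu_x/e-Q^{-80}$. Now use (7) and $\nu\operatorname{tr}(\bar H\Sigma^{-1})\le\nu NQ^6\le2Q^{-5}$ to obtain
$$\sum_xq(x)\mathbb EF(X_x)-F_0\ge\frac{\lambda^2}{2e}\operatorname{tr}\bar H-Q^{-5}.\tag{8}$$

Next, the heat equation gives
$$\mathbb EF(X)-F_0=\frac12\int_{s_0^2}^{s^2}\mathbb E\operatorname{tr}H(\sqrt a\,G)\,da.$$
The density ratio of $\sqrt a\,G$ to $s_0G$, evaluated at $\sqrt a\,G$, is at most $e^{2\lambda\|G\|^2}$. This is at most $e$ outside an event of probability $Q^{-100}$. Since $s^2-s_0^2\le2\lambda s^2=\lambda^2/8$,
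$$\mathbb EF(X)-F_0\le\frac{e\lambda^2}{16}\operatorname{tr}\bar H+Q^{-5}.\tag{9}$$
As $e/16<1/(2e)$, inequalities (8) and (9) prove (c). ∎

## B Proof of Theorem 2

Fix a player. We construct a random adversary and a comparator that depends only on the adversary's random seed. A lower bound on the average regret then holds for some fixed seed.

Let
$$z=10\sqrt{\ln T},\qquad\tau=\frac1{16z},\qquad\sigma=\frac1{64z}.$$
We say that an event holds *with high probability* (w.h.p.) if it fails with probability $O(T^{-50})$. We use $O(T)$ such events, so they all hold with probability at least $1-T^{-40}$.

Assume $\tau^2N\ge25600$. For smaller $N$, all powers of $N$ are polylogarithmic in $T$, and the theorem follows from the linear lower bound in Appendix C.

The first lemma lets the adversary prescribe the feedback, as long as a running balance $E_t$ stays small.

**Lemma 3.** *Let $\alpha_i=\frac{2(d-i)}{d(d-1)}$. Given numbers $y_t$ and $E_{t-1}$, define*
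$$f_{t,1}=\tfrac14+y_t-\alpha_1E_{t-1},$$
$$f_{t,i+1}(x)=\tfrac1{4(d-1)}+\alpha_i\big(f_t(x)-\tfrac12-y_t\big)+(\alpha_i-\alpha_{i+1})E_{t-1}\qquad(1\le i<d).$$
*These pieces are convex and sum to $f_t$. They are non-negative if*
$$|y_t|\le\tfrac18,\qquad|E_{t-1}|\le\tfrac d{16},\qquad\sup_x\big|f_t(x)-\tfrac12-y_t\big|\le\tfrac1{16}.\tag{10}$$
*If $E_0=0$ and $E_t-E_{t-1}=f_t(x_t)-\frac12-y_t-\pi_t$ for some numbers $\pi_t$, then*
$$Z(t+1)=\tfrac14+y_t+\sum_{i=1}^{\min\{d,t\}-1}\Big(\tfrac1{4(d-1)}+\alpha_i\pi_{t-i}\Big).\tag{11}$$

The second lemma builds the bowl. Let
$$\varphi(w)=\sqrt{1+\|w\|^2},\qquad\chi(w)=\nabla\varphi(w)=w/\varphi(w).$$

**Lemma 4.** *Suppose that $\|g\|\le1/3$ and $\langle g,u\rangle\ge1$. There is a convex function $\psi_{g,u}$ on $\mathbb R^N$ such that $0\le\psi_{g,u}(w)\le2+\|w\|$ and $\psi_{g,u}(u)\le1/2$. Moreover, whenever $|\langle g,\chi(w)\rangle|\le1/8$ and $|\langle u,\chi(w)\rangle|\le1/8$,*
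$$\psi_{g,u}(w)=\varphi(w)-\langle g,\chi(w)\rangle\ge7/8.$$

**The losses.** Let $\mathcal K$ be the ball of radius $\sqrt N$. Draw $\theta\sim\mathcal N(0,\tau^2I)$, and set $\kappa=16/(\tau^2N)\le1$. Divide time into blocks of $b$ slots, and group the blocks into phases of $M$ blocks.

Phase $j$ has a center $c_j$ and a hidden vector
$$g_j=\kappa(\theta-c_j)+\zeta_j.$$
The $\zeta_j$ are independent Gaussian vectors, possibly zero, which are specified below. In block $k$ of phase $j$, the loss is
$$f_t(x)=\tfrac12+\xi_k+\epsilon\,\psi_{g_j,\,\theta-c_j}(x-c_j),\tag{12}$$
where the $\xi_k\sim\mathcal N(0,\sigma^2)$ are independent. We take
$$\epsilon=c\,z^{-3}\min\{N^{-1/2},\Delta\},$$
where $c$ is a small absolute constant and $\Delta$ depends on the instance.

**The ideal game.** We analyze a game in which the player is directly given the right-hand side of (11), with $y_t$ and $\pi_t$ defined as follows.

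Let $\mathcal G_k$ be generated by the player's seed, the numbers $Y_1,\dots,Y_k$ defined below, and any vectors revealed so far. The current center is always $\mathcal G_k$-measurable. For a slot $t$ in block $k$ of phase $j$, put
$$\hat g_k=\mathbb E[g_j\mid\mathcal G_k],\qquad\chi_t=\chi(x_t-c_j),\qquad y_t=Y_k,$$
$$\pi_t=\epsilon\big(\varphi(x_t-c_j)-\langle\hat g_k,\chi_t\rangle\big),\qquad\rho_t=-\epsilon\langle g_j-\hat g_k,\chi_t\rangle.$$
Let $\bar\rho_k$ be the average of $\rho_t$ over block $k$, with $\bar\rho_0=0$. Define
$$Y_k=\xi_k+\bar\rho_{k-1},\qquad E_t=E_{t-1}+\rho_t-\bar\rho_{k-1},\qquad E_0=0.\tag{13}$$

By (11), all actions in block $k$ are $\mathcal G_k$-measurable. Thus $Y_{k+1}$ is one adaptively chosen linear measurement of $g_j$ with independent Gaussian noise. All conditional laws of $(\theta,\zeta_1,\zeta_2,\dots)$ are therefore Gaussian, with non-increasing covariances. The adversary can compute these laws from its seed and the past actions.

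**Lemma 5.** *Suppose that $\mathrm{Cov}(g_j\mid\mathcal G_k)\preceq v^2I$ throughout each phase $j$, that $\epsilon vz\le1/64$, and that $b=\lfloor d/(32\epsilon vz)\rfloor$.*

*(a) W.h.p., $|\xi_k|\le1/64$, $|\bar\rho_k|\le1/64$ and $|E_t|\le d/16$.*

*(b) Consider an affine function of the hidden vectors whose conditional covariance is at most $v^2I$. During $n$ further measurements, with nothing else revealed, its conditional mean moves by at most $\sqrt n\,\epsilon v^2/\sigma$ in root mean square. W.h.p., it stays within distance $z^2\sqrt n\,\epsilon v^2/\sigma$ of its initial value.*

**A sufficient condition.** We choose $b$ as in Lemma 5. In each instance we have $v\le\tau$, so $\epsilon vz\le1/64$. We will check that, w.h.p., every block $k$ of every phase $j$ satisfies
$$\|\theta-c_j\|^2\le2\tau^2N,\qquad\|g_j\|\le\tfrac13,\qquad\langle g_j,\theta-c_j\rangle\ge1,\tag{14}$$
$$\|\mathbb E[\theta-c_j\mid\mathcal G_k]\|\le\tfrac1{16},\qquad\|\hat g_k\|\le\tfrac1{16}.\tag{15}$$
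We first show that these conditions imply regret $\Omega(\epsilon T)$.

Since $\chi_t$ is $\mathcal G_k$-measurable and $\tau z=1/16$, condition (15) gives, w.h.p.,
$$|\langle\theta-c_j,\chi_t\rangle|\le\tfrac18,\qquad|\langle g_j,\chi_t\rangle|\le\tfrac18.$$
Lemma 4 then yields
$$f_t(x_t)=\tfrac12+\xi_k+\pi_t+\rho_t,\qquad f_t(x_t)-f_t(\theta)\ge\tfrac38\epsilon.$$
The first identity shows that (13) is the recursion required in Lemma 3.

In every instance $c_1=0$, so (14) places $\theta$ and all centers in $\mathcal K$. The last term of (12) is therefore at most $4\epsilon\sqrt N\le1/32$ on $\mathcal K$. Together with Lemma 5(a), this gives (10) and $f_t\in[0,1]$.

The real adversary uses the loss (12) and the pieces of Lemma 3. If (12) does not define a valid loss, it uses the constant $1/2$ instead. If some piece is negative, it puts the whole loss in the first piece. These rules respect the lag.

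By induction on $t$, the real and ideal games coincide when all the high-probability events hold. Take $\theta$ as the comparator, or $0$ if $\theta\notin\mathcal K$. The expected regret is at least
$$\tfrac38\epsilon T(1-T^{-40})-T^{-39}=\Omega(\epsilon T).$$

**Instance 1: the center follows the player.** Let $\Delta=N\big(d/\max\{L,T/N\}\big)^{1/3}$ and $\zeta_j=0$. We may take $v=\kappa\tau=256z/N$. Set
$$M=\Big\lfloor\frac{\sigma^2}{2z^2\epsilon^2v^2}\Big\rfloor.$$
For small $c$,
$$Mb=\Omega\big(dN^3/(z^8\epsilon^3)\big)\ge\max\{L,T/N\}.$$
Thus there are at most $N$ phases, and each complete phase lasts at least $L$ slots.

Let $c_1=0$. For $j\ge2$, let $c_j=\mathbb E[\theta\mid\mathcal G_{k'}]$, where $k'$ is the first block of phase $j-1$. This center depends only on actions taken before phase $j-1$, so the losses have lag $L$.

The conditional mean of $g_j$ is zero when $c_j$ is computed, and at most $2M$ measurements follow before phase $j$ ends. By Lemma 5(b),
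$$\|\hat g_k\|\le z^2\sqrt{2M}\,\epsilon v^2/\sigma\le zv=\kappa/16.$$
Since $\mathbb E[\theta-c_j\mid\mathcal G_k]=\hat g_k/\kappa$, condition (15) holds.

Each measurement adds a positive semidefinite matrix of trace at most $\epsilon^2\kappa^2/\sigma^2$ to the precision matrix of $\theta$. The total added trace is at most
$$NM\epsilon^2\kappa^2/\sigma^2\le N/(2\tau^2).$$
Hence at least half of the eigenvalues of the conditional covariance remain at least $\tau^2/2$. All of them are at most $\tau^2$. Chi-square tail bounds give, w.h.p.,
$$\tau^2N/8\le\|\theta-c_j\|^2\le2\tau^2N.\tag{16}$$
It follows that $\langle g_j,\theta-c_j\rangle\ge2$ and $\|g_j\|\le16\sqrt2/(\tau\sqrt N)\le1/3$. This proves (14).

**Instance 2: pre-determined losses.** Let $\Delta=N^{7/6}(d/T)^{1/3}$, and take
$$\zeta_j\sim\mathcal N\big(0,I/(100N)\big),\qquad c_j=\mathbb E[\theta\mid g_1,\dots,g_{j-1}].$$
The losses (12) now depend only on the adversary's seed, so they are admissible for every $L$. We include $g_j$ in $\mathcal G_k$ from the first block of phase $j+1$ onward.

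Since $\kappa^2\tau^2\le1/(100N)$, we may take $v^2=1/(50N)$. Set
$$M=\Big\lfloor\Big(\frac{\sigma}{25600\,z^2\epsilon v^2}\Big)^2\Big\rfloor,\qquad j_{\max}=\Big\lfloor\frac{\tau^2N}{25600}\Big\rfloor.$$
For small $c$,
$$j_{\max}Mb=\Omega\big(dN^{7/2}/(z^9\epsilon^3)\big)\ge T,$$
so there are at most $j_{\max}$ phases.

Given $g_1,\dots,g_{j-1}$, the measurements of these vectors carry no further information about $\theta$. At the start of phase $j$, the conditional law of $\theta$ is therefore $\mathcal N(c_j,\tau_j^2I)$, where
$$\tau_j^{-2}=\tau^{-2}+100N\kappa^2(j-1)\le2\tau^{-2}.$$
Thus (16) holds w.h.p. We also have, w.h.p., $\|g_j\|^2\le2v^2N<1/9$ and
$$\langle g_j,\theta-c_j\rangle\ge\kappa\tau^2N/8-z\|\theta-c_j\|/(10\sqrt N)\ge1.$$
This proves (14).

Gaussian regression gives $\theta-c_j=\beta_jg_j+e_j$. Here $e_j$ is centered and independent of $g_j$ and the past, and
$$0\le\beta_j=\frac{\kappa\tau_j^2}{\kappa^2\tau_j^2+1/(100N)}\le1600.$$
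Measurements during phase $j$ involve only $g_j$, so $\mathbb E[\theta-c_j\mid\mathcal G_k]=\beta_j\hat g_k$. The conditional mean of $g_j$ starts at zero, and Lemma 5(b) gives $\|\hat g_k\|\le1/25600$. This proves (15).

**Instance 3: a short lag.** Let $\Delta=Nd/L$. Use a single center $c_1=0$, with $g=\kappa\theta$ and $v=\kappa\tau$. There are no blocks and no noise. Set
$$y_t=0,\qquad\pi_t=\epsilon\varphi(x_t),\qquad\rho_t=-\epsilon\langle g,\chi(x_t)\rangle,$$
with $\rho_t=0$ for $t\le0$. Replace $\xi_k$ in (12) by $-\rho_{t-L}$, which the lag allows. The recursion of Lemma 3 is then satisfied by
$$E_t=\sum_{t'=t-L+1}^t\rho_{t'}.$$

The feedback (11) depends only on the actions, so the ideal player learns nothing about $\theta$. Condition (15) is trivial, and (14) follows from (16). W.h.p., $|\rho_t|\le\epsilon vz\le1/64$ and $|E_t|\le L\epsilon vz\le d/16$. These bounds replace Lemma 5(a), and the regret is again $\Omega(\epsilon T)$.

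Taking the largest of the three values of $\Delta$ proves the theorem. ∎

### B.1 Proof of Lemma 3

We have $\sum_{i<d}\alpha_i=1$ and $\alpha_d=0$, so the pieces sum to $f_t$. Each piece is a constant plus a non-negative multiple of $f_t$, and is therefore convex.

Also, $\alpha_i\le2/d$ and $\alpha_i-\alpha_{i+1}=2/(d(d-1))$. Under (10), the first piece is at least $\frac14-\frac18-\frac18=0$. Every other piece is at least
$$\frac1{4(d-1)}-\frac1{8d}-\frac1{8(d-1)}\ge0.$$

By the recursion for $E_t$,
$$f_{t,i+1}(x_t)=\tfrac1{4(d-1)}+\alpha_i\pi_t+\alpha_iE_t-\alpha_{i+1}E_{t-1}.$$
In $Z(t+1)$, the terms $\alpha_iE_{t-i}-\alpha_{i+1}E_{t-i-1}$ telescope to $\alpha_1E_{t-1}$, because $\alpha_d=0$ and $E_0=0$. This cancels the corresponding term of $f_{t,1}$ and leaves (11). ∎

### B.2 Proof of Lemma 4

Let $h=\varphi-\langle g,\chi\rangle$. We first show that $h$ is convex. The Hessian of $\varphi$ is $H=(I-\chi\chi^\top)/\varphi$, and its eigenvalues lie in $[\varphi^{-3},\varphi^{-1}]$. For every vector $a$, differentiation gives
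$$a^\top(\nabla^2h)a=a^\top Ha+\frac{\langle\chi,g\rangle}{\varphi}\,a^\top Ha+\frac{2\langle\chi,a\rangle}{\varphi}\,g^\top Ha.$$
We have
$$|\langle\chi,a\rangle|\le\varphi^{3/2}\sqrt{a^\top Ha},\qquad|g^\top Ha|\le\|g\|\varphi^{-1/2}\sqrt{a^\top Ha}.$$
Hence $a^\top(\nabla^2h)a\ge(1-3\|g\|)\,a^\top Ha\ge0$.

Define $\psi_{g,u}$ as the supremum of all affine functions that lie below $h$ and are at most $1/2$ at $u$. The zero function is one of them. Thus $\psi_{g,u}$ is convex, $\psi_{g,u}(u)\le1/2$, and $0\le\psi_{g,u}(w)\le h(w)\le2+\|w\|$.

Now use $\nabla h=\chi-Hg$, $\varphi-\langle\chi,w\rangle=1/\varphi$ and $Hw=\chi/\varphi^2$. The tangent plane of $h$ at $w$ takes at $u$ the value
$$\frac{1-\langle g,u\rangle+\langle g,\chi\rangle\langle u,\chi\rangle}{\varphi}+\langle u,\chi\rangle-(1-\varphi^{-2})\langle g,\chi\rangle.$$
Under the stated conditions, this is at most $\frac1{64}+\frac18+\frac18<\frac12$. The tangent plane therefore belongs to the family defining $\psi_{g,u}$, and $\psi_{g,u}(w)=h(w)\ge7/8$. ∎

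### B.3 Proof of Lemma 5

**(a)** Given $\mathcal G_k$, each $\rho_t$ in block $k$ is a centered Gaussian variable with variance at most $\epsilon^2v^2$. So, w.h.p., $|\rho_t|\le\epsilon vz$ and $|\xi_k|\le\sigma z$.

By (13), $E_t$ is a partial sum of the $\rho$'s in the current block plus a fraction of their sum in the previous block. Hence $|E_t|\le2b\epsilon vz\le d/16$.

**(b)** Call the vector $W$. Given $\mathcal G_k$, the measurement $Y_{k+1}$ changes its conditional mean by a standard normal variable times
$$\frac{\mathrm{Cov}(W,Y_{k+1}\mid\mathcal G_k)}{\sqrt{\mathrm{Var}(Y_{k+1}\mid\mathcal G_k)}}.$$
The numerator has norm at most $v\cdot\epsilon v$, and the denominator is at least $\sigma$. Orthogonality of martingale increments gives the first claim.

For the second claim, clip the normal variables to $[-z,z]$. This preserves the martingale property and, w.h.p., changes nothing. A martingale in a Hilbert space that starts at zero and has $n$ increments of norm at most $D$ leaves the ball of radius $zD\sqrt n$ with probability at most $2e^{-z^2/2}$ (Pinelis 1994, Theorem 3.5). Apply this with $D=z\epsilon v^2/\sigma$. ∎

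## C Proof of Theorem 3

**Upper bound.** Liu et al. (2024, Section 5.1) consider adversarial linear bandits in dimension $n$ over $K$ rounds, with rewards in $[-1,1]$. In round $k$, the feedback is perturbed by a function $e_k$ of the action. This function and the reward vector may depend on the history. Given a bound $C_\infty\ge\sum_k\sup_x|e_k(x)|$, their algorithm has regret $\tilde O(n\sqrt K+\sqrt n\,C_\infty)$ with probability at least $1-1/T$.

Adding a constant coordinate makes affine losses linear in dimension $N+1$. Their normalization, with actions of norm at most $1$ and reward vectors of norm at most $\sqrt n$, follows from John's theorem for the symmetric hull of the action set.

Run their algorithm on rounds of size $B\le L$. As in (1), we may take $C_\infty=Kd/B$. The regret is then
$$\tilde O\big(N\sqrt{BT}+\sqrt N\,dT/B\big).$$
The round size of Theorem 1 gives the stated bound.

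**Lower bound.** Let $\mathcal K$ be the unit ball, and draw $g\sim\mathcal N(0,I/N)$. Use the ideal game of Appendix B with one phase, $v=N^{-1/2}$, and
$$f_t(x)=\tfrac12+\xi_k-\epsilon\langle g,x\rangle,\qquad\chi_t=x_t,\qquad\pi_t=-\epsilon\langle\hat g_k,x_t\rangle.$$
These losses are pre-determined. Lemmas 3 and 5 apply in every dimension, since the proof of Lemma 5 uses only $\|\chi_t\|\le1$.

Take $\epsilon=cz^{-3}\min\{1,N^{5/6}(d/T)^{1/3}\}$. W.h.p., $\epsilon\|g\|\le\epsilon(1+z)\le1/32$, so (10) holds. The real and ideal games therefore coincide with probability at least $1-T^{-40}$.

At most $T/b$ measurements precede any block. By Lemma 5(b),
$$\mathbb E\|\hat g_k\|^2\le\frac Tb\cdot\frac{\epsilon^2v^4}{\sigma^2}=O\Big(\frac{z^3\epsilon^3T}{dN^{5/2}}\Big)\le\frac1{16}.$$
Hence $\mathbb E\langle g,x_t\rangle=\mathbb E\langle\hat g_k,x_t\rangle\le1/4$. On the other hand,
$$\mathbb E\|g\|\ge\mathbb E\|g\|_1/\sqrt N=\sqrt{2/\pi}.$$
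The ideal regret against $g/\|g\|$ is thus at least $\epsilon T/2$. By Cauchy–Schwarz, the real regret differs from it by $O(T^{-19})$.

Finally, take $\epsilon=cz^{-3}\min\{1,\sqrt N\,d/L\}$ and proceed as in Instance 3. That is, set $y_t=\pi_t=0$ and $\rho_t=-\epsilon\langle g,x_t\rangle$, and replace $\xi_k$ by $-\rho_{t-L}$. W.h.p., $|E_t|\le L\epsilon vz\le d/16$, so (10) holds. The ideal actions are independent of $g$, and the regret is again $\Omega(\epsilon T)$. The larger of the two bounds proves the theorem. ∎
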